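# How Many Superclasses Does Budget-Aware ML API Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector for multi-label prediction APIs cannot keep one decision rule per label set. It can predict the accuracy of every API on every input, as FrugalMCT does, or it can merge inputs into a few superclasses. We determine how many superclasses the second approach needs to reproduce the whole accuracy–cost curve of the first. With $K$ APIs and one known budget, $K$ superclasses suffice. If one grouping must serve every budget, then $o(K^2)$ superclasses can lose $1/e-o(1)$ in accuracy. More generally, a worst-case loss of $\epsilon$ takes $\Theta_\epsilon(K^d)$ superclasses whenever $\rho_d<\epsilon<\rho_{d-1}$, for an explicit sequence $\rho_0=1$, $\rho_1=1/e$, $\rho_2=1/(e^2-e),\dots$. For every individual price list, we give a formula for the logarithm of the required number, tight up to a universal factor and attained by a distribution-free algorithm. We also find the worst-case loss, up to a universal factor, for every number of APIs and superclasses.

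## 1 Introduction

Commercial APIs for image tagging, text recognition and entity extraction differ in price, and they succeed on different inputs. FrugalML (Chen et al., 2020) exploits this by calling a cheap base service and then applying a rule attached to the returned label. A multi-label base service has exponentially many possible outputs, so this design does not carry over directly.

One remedy, already suggested by Chen et al. (2020), is to merge outputs into *superclasses* that share a rule. FrugalMCT (Chen et al., 2022) takes another route. It predicts a vector of $K$ accuracies for each input and subtracts a multiple of the price vector. Sweeping the multiplier produces a full accuracy–cost curve. In their experiments, this curve lies above those of two baselines: FrugalML with a single superclass, and a dummy predictor that treats all inputs alike.

That comparison does not say what ten or a thousand well-chosen superclasses could do. For one budget the answer is easy: group the inputs by the API that the optimal strategy calls. But budgets change, and different users have different ones. We therefore ask: *how many superclasses, fixed before the budget is known, are needed to come within $\epsilon$ of the entire accuracy–cost curve?*

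**Contributions.** We give matching upper and lower bounds of three kinds. None depends on the number of labels.

1. **Large markets.** Over all price lists, the answer is polynomial in $K$, and we find the exact degree, which is about $1/(2\epsilon)$ (Theorem 4.2). The lower bound persists if each superclass also has a confidence threshold, as in FrugalML.
2. **Every price list.** The number of bits in a superclass name is determined, up to a universal factor, by a packing problem on the sorted prices (Theorem 4.3).
3. **Every market size.** One expression gives the worst-case loss, up to a universal factor, for all $K$ and all numbers of superclasses (Theorem 4.5).

To our knowledge these are the first tight bounds on the number of groups needed to select among $K$ priced models at all budgets.

## 2 Related Work

**API selection and clustered routing:** Chen et al. (2020; 2022) do not quantify the loss from merging labels. The closest guarantee we know is Proposition 3 of Jitkrittum et al. (2025), who route among language models using fixed query clusters. It bounds the excess risk by the expected largest discrepancy between per-query and per-cluster error rates. Making that discrepancy at most a small $\epsilon$ for every distribution takes $(1/\epsilon)^{\Theta(K)}$ clusters. We reduce the dependence on $K$ from exponential to polynomial and show that our degree is optimal. The duality between budgets and penalties is standard; see Lai et al. (2026) for its role in routing.

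**Coarse classes in economics:** With a one-dimensional type, $M$ priority classes or bid levels lose order $M^{-2}$ (Wilson, 1989; Blumrosen et al., 2007). Quantizing $q$-dimensional types gives order $M^{-2/q}$ (Bergemann et al., 2021). Our exponent for fixed $K$ is of this familiar kind. Our contribution is the dependence on $K$ and on the prices.

**Approximating convex curves:** Algorithm 1 starts with a greedy tangent approximation, a classical device (Rote, 1992; Diakonikolas and Yannakakis, 2008). The square root in Corollary 4.4 is the one in the entropy of convex sets (Bronshtein, 1976). A superclass must also name the APIs that attain the curve. We bound the cost of these names by a standard entropy argument for one-way communication (cf. Kremer et al., 1999).

**Inspection games:** The constants $\rho_d$ are the values of a game solved by Diamond (1982), in which $d$ inspections are timed to minimize a detection delay. The case $d=1$ also appears in robust pricing (Bergemann and Schlag, 2008). We show that the superclass problem reduces to this game in both directions. The solution of the game is Diamond's, and we include a proof in the form we need.

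## 3 Preliminaries

**Notation.** Logarithms are to base 2. We write $[K]=\{1,\dots,K\}$ and $z^+=\max(z,0)$. The symbols $\gtrsim$ and $\asymp$ hide universal constants.

**MLaaS market.** There are $K\ge2$ services. Service 1 is the base, which is called on every input. We subtract its price from the budget, so the add-on prices are
$$0=c_1<c_2\le\dots\le c_K.$$
After the base call, an input has an accuracy vector $a\in[0,1]^K$ with distribution $\mu$. Here $a_k$ is the expected accuracy of combining the base with service $k$, given what has been observed. One may equally take $a$ to be FrugalMCT's estimate of this vector.

**Strategies.** A strategy chooses a service $s$ from $a$, possibly at random. The optimal accuracy–cost curve is
$$V(b)=\sup\{\mathbb E a_s:\mathbb E c_s\le b\},\qquad b\ge0 .$$
This is the population version of FrugalMCT's selection problem. For a multiplier $p\ge0$, put
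$$u_k(p)=a_k-pc_k,\qquad \varphi(p)=\max_k u_k(p),\qquad \operatorname{reg}_k(p)=\varphi(p)-u_k(p).$$
FrugalMCT's rule $s^p$ picks the smallest $k$ that maximizes $u_k(p)$.

## 4 Superclass Framework

This section defines the problem and states the results. Appendix B contains the proofs.

### 4.1 The grouping problem

**Definition 4.1.** A *grouping* with $M$ superclasses is a possibly randomized function $G\in[M]$ of $a$. Let $V_G(b)$ be the best accuracy within budget $b$ among randomized strategies that see only $G$. Define
$$\operatorname{Loss}(G)=\sup_{b\ge0}\big(V(b)-V_G(b)\big),$$
$$L(c,M)=\sup_\mu\inf_G\operatorname{Loss}(G),\qquad L_K(M)=\sup_c L(c,M).$$
Let $M(c,\epsilon)$ be the least $M$ with $L(c,M)\le\epsilon$, and let $M_K(\epsilon)$ be the least $M$ with $L_K(M)\le\epsilon$.

The grouping may use the distribution, the prices and the exact accuracies, and the rules may be retuned for each budget. Our lower bounds therefore apply to every clustering method. The dummy predictor of Chen et al. (2022) is the case $M=1$.

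### 4.2 Exact thresholds for large markets

For $t\ge0$, let $U(t)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$. For integers $d\ge0$ put $\rho_d=1/U(d)$. Classically,
$$U(d)=\sum_{j=0}^{d}\frac{(-1)^j(d-j)^je^{d-j}}{j!},\qquad 2d<U(d)\le2d+2 .$$

**Theorem 4.2.** *Let $d\ge0$ be an integer.*

*(i) If $M\ge QK^d$ for an integer $Q\ge1$, then $L_K(M)\le\rho_d+1/Q$.*

*(ii) For every integer $J$ with $U(d)\le J<K$,*
$$L_K(M)\ge\rho_d-\frac2J-M\Big(\frac{2J^2}{K}\Big)^{d+1}.$$

*Consequently, $L_K(M)\to\rho_d$ whenever $M/K^d\to\infty$ and $M/K^{d+1}\to0$. Moreover, if $d\ge1$ and $\rho_d<\epsilon<\rho_{d-1}$, then*
$$M_K(\epsilon)=\Theta_\epsilon(K^d).$$

The limiting loss is thus a step function of $\log M/\log K$. Going from $K^{1.01}$ to $K^{1.99}$ superclasses leaves it at $1/e$. With $K^{2.01}$ superclasses it drops to $1/(e^2-e)$.

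We prove (ii) for a larger family of *gated* strategies. These draw an add-on using $G$ alone, and then use all of $a$ to decide whether to call it. For a fixed base, they include FrugalML's per-class thresholds with any confidence score.

### 4.3 A grouping algorithm for every price list

A *tier* is a set $I=[k,l]=\{k,\dots,l\}$ of consecutive services. Its *spread* is $\delta(I)=1-c_k/c_l$ if $k<l$, and $0$ if $k=l$. For $T\ge1$ define
$$H(c,T)=\max\Big\{\sum_j\log\big(n_j|I_j|\big)\ :\ \sum_j\frac{n_j}{\delta(I_j)}\le T\Big\}.\tag{4.1}$$
The maximum is over disjoint tiers $I_j$ of positive spread and real numbers $n_j\ge1$. We call $n_j/\delta(I_j)$ the *weight* of the tier. The single tier $[K]$ shows that $H(c,T)\ge\log(KT)$.

**Theorem 4.3.** *For every price list $c$ and every $0<\epsilon\le1/100$,*
$$\tfrac1{10}\,H\Big(c,\frac1{100\epsilon}\Big)\le\log M(c,\epsilon)\le22\,H\Big(c,\frac1\epsilon\Big),$$
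*and $\log M(c,\epsilon)\asymp H(c,1/\epsilon)$. Algorithm 1 attains the upper bound for all $\mu$ simultaneously.*

In (4.1), $\log|I_j|$ bits identify a service in the tier, and $\log n_j$ bits say when it is worth buying. A narrow tier has a large weight because a change of budget barely separates services with nearly equal prices.

> **Algorithm 1: Superclass assignment.**
>
> **Input:** $a$, $c$, $\epsilon$. **Output:** a code naming the superclass of $a$.
>
> 1. Set $m=0$, $k_0=1$ and $p_0=1/c_2$.
> 2. While $\operatorname{reg}_{k_m}(0)>\epsilon$: increase $m$ by one, find $p_m\in(0,p_{m-1})$ with $\operatorname{reg}_{k_{m-1}}(p_m)=\epsilon$, and set $k_m=s^{p_m}$ and $\Delta_m=c_{k_m}-c_{k_{m-1}}$.
> 3. Set $t_{m+1}=0$. For $i=m,\dots,1$, let $w_i$ be the least integer such that $t_i:=t_{i+1}+w_i\epsilon/\Delta_i$ exceeds $p_i$.
> 4. Return $((k_1,w_1),\dots,(k_m,w_m))$.

The code determines the $t_i$. At multiplier $p$, the superclass calls the service $k_i$ with $t_{i+1}\le p<t_i$, where $t_0=\infty$.

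**Corollary 4.4.** *Let $R\ge2$, $0<\epsilon\le1/100$ and $n=\big\lceil\min\{1/\epsilon,\sqrt{(\log R)/\epsilon}\}\big\rceil$. Then*
$$\max_{c:\ c_K\le Rc_2}\log M(c,\epsilon)\asymp\log\binom{K+n}{n}.$$

### 4.4 Markets of every size

Theorem 4.2 concerns large $K$, and Theorem 4.3 determines $M$ up to a constant power. The next result determines the worst-case loss itself in all regimes.

**Theorem 4.5.** *Let $K\ge2$ and $M\ge1$, and let $n$ be the largest integer with $\binom{n+K-1}{n}\le M$. Then*
$$L_K(M)\asymp\frac1{1+n+n^2/K}.$$
*Also, every fixed list of distinct prices has $M(c,\epsilon)=\Theta_c(\epsilon^{-(K-1)/2})$ as $\epsilon\to0$.*

## 5 Examples

The following cases are computed from the theorems. We ran no experiments.

**The FrugalMCT markets.** Each task in Chen et al. (2022) has an open-source model and three paid APIs with distinct prices. With the open-source model as base, the worst case needs $\Theta(\epsilon^{-3/2})$ superclasses, however large the label vocabulary is.

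**Flat pricing.** If all paid APIs cost the same, only tiers containing the base have positive spread. Then $H(c,1/\epsilon)=\log(K/\epsilon)$, so $M(c,\epsilon)$ is polynomial in $K/\epsilon$.

**Prices within a factor of two.** This much variation already rules out a polynomial of fixed degree. By Corollary 4.4, the worst such list needs $K^{\Theta(1/\sqrt\epsilon)}$ superclasses when $K\ge1/\epsilon$.

**Unrestricted prices.** Theorem 4.2 gives the following limits. For example, a guarantee of ten accuracy points takes $\Theta(K^5)$ superclasses.

| $d$, where $K^d\ll M\ll K^{d+1}$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Limiting loss $\rho_d$ | 1 | 0.368 | 0.214 | 0.150 | 0.115 | 0.094 |

## 6 Conclusion

A fixed set of superclasses can replace FrugalMCT's accuracy vector at every budget, and its size need not depend on the number of labels. The size does depend on the prices, and in the worst case it is a polynomial in $K$ of degree about $1/(2\epsilon)$.

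These are worst-case results about representation. Our constructions take the accuracy vector as given, and a particular dataset may need far fewer superclasses. We have not determined the order of $M_K(\epsilon)$ exactly at the thresholds $\epsilon=\rho_d$, or the leading constant in Corollary 4.4.

# Appendix

**Outline.** Appendix A realizes our hard distributions as multi-label tasks. Appendix B proves five lemmas and then the results of Section 4.

## A Technical Details

**Hard instances as multi-label tasks.** Every distribution in our lower bounds has $a_1=0$. Any such distribution arises from a task with $K$ labels, as follows.

The true label set is $\{1\}$. The base returns each wrong label $k\ge2$ with score $a_k$, so its output reveals $a$. Service $k$ returns label 1 with score 1 with probability $a_k$, and returns nothing otherwise. FrugalMCT's label combiner, with all weight on the add-on and threshold $1/2$, then has expected Jaccard accuracy $a_k$. No combiner that outputs a subset of the returned labels does better.

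## B Proofs

Write $\Phi(p)=\mathbb E\varphi(p)$ and
$$R_G(p)=\min_{f:[M]\to[K]}\mathbb E\operatorname{reg}_{f(G)}(p).$$
We denote mutual information by $\operatorname{MI}$. For independent $X_1,\dots,X_m$ and $G\in[M]$, the chain rule gives
$$\log M\ge\sum_i\operatorname{MI}(X_i;G).\tag{B.1}$$

### B.1 Helpful Lemmas

**Lemma B.1.** *$\operatorname{Loss}(G)=\sup_{p\ge0}R_G(p)$. If gated strategies are allowed, the loss is still at least $\Phi(p)-\max_f\mathbb E\max\{u_1(p),u_{f(G)}(p)\}$ for every $p\ge0$.*

*Proof.* Take any family of strategies that contains "always use the base". Let $W$ be its accuracy–cost curve and let $\Psi(p)=\sup_s\mathbb Eu_s(p)$ over the family. Then $\Psi(p)=\sup_b(W(b)-pb)$, and likewise $\Phi(p)=\sup_b(V(b)-pb)$. Hence $\sup_b(V-W)\ge\Phi(p)-\Psi(p)$. Randomizing $f$ does not increase $\Psi$, so both lower bounds follow.

Now let $W=V_G$. This function is concave and nondecreasing, and $W(b)\le W(0)+b/c_2$. So at each $b\ge0$ it has a supergradient $p\ge0$, and then $W(b)=\Psi(p)+pb$. Since $V(b)\le\Phi(p)+pb$, we get $V(b)-W(b)\le R_G(p)$. ∎

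**Lemma B.2.** *For each $a$ there are $\tau_2\ge\dots\ge\tau_K\ge0$ such that $s^p\ge k$ exactly when $p<\tau_k$, and*
$$\varphi(p)=a_1+\sum_{k\ge2}(c_k-c_{k-1})(\tau_k-p)^+.$$
*For $n$ fixed multipliers, $(s^{p_1},\dots,s^{p_n})$ takes at most $\binom{n+K-1}{n}$ values as $a$ varies.*

*Proof.* We have $s^p\ge k$ exactly when $\max_{j\ge k}u_j(p)-\max_{j<k}u_j(p)>0$. This difference is continuous, nonincreasing, and nonpositive at $p=1/c_2$. That gives the $\tau_k$. The formula follows because $\varphi$ has right derivative $-c_{s^p}$ and equals $a_1$ for large $p$. The last claim counts monotone sequences. ∎

The next two lemmas bound the information needed to name the right services and to know when to buy them.

**Lemma B.3.** *Let $B_1,\dots,B_m$ be nonempty sets of paid services. Let $h_i$ be the lowest price in $B_i$, and let $\ell_i$ be the highest price in $B_{i-1}$, with $\ell_1=0$. Suppose $\ell_i<h_i$ for all $i$ and $\sum_ih_i/(h_i-\ell_i)\le T$. Then there is a $\mu$ for which*
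$$\operatorname{Loss}(G)\le\frac1{16T}\quad\text{implies}\quad\log M\ge\frac14\sum_i\log|B_i|.$$

*Proof.* Put $z_i=(\ell_i+h_i)/2$ and $z_{m+1}=\infty$. Define
$$g(z)=\frac1T\sum_j\frac{\min(z,z_j)}{h_j-\ell_j}\in[0,1],\qquad p_i=\frac1T\sum_{j>i}\frac1{h_j-\ell_j}.$$
Draw $X_i\in B_i$ independently and uniformly. Set $a_{X_i}=g(c_{X_i})$, and set all other accuracies to zero.

The concave function $g(z)-p_iz$ is maximal on $[z_i,z_{i+1}]$, which contains all prices of $B_i$. To the left its slope is at least $1/(T(h_i-\ell_i))$. To the right its slope is at most $-1/(T(h_{i+1}-\ell_{i+1}))$. So it is at least $1/(2T)$ below its maximum when $z\le\ell_i$ or $z\ge h_{i+1}$. This covers the base and every $X_j$ with $j\ne i$. The unselected services are no better than the base.

Thus at multiplier $p_i$, every service other than $X_i$ has regret at least $1/(2T)$. By Lemma B.1, some function of $G$ equals $X_i$ with probability at least $7/8$. If $|B_i|\ge2$, Fano's inequality bounds the entropy of $X_i$ given $G$ by
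$$0.55+\tfrac18\log|B_i|\le\tfrac34\log|B_i|.$$
Now apply (B.1). ∎

**Lemma B.4.** *Let $1=k_0,k_1,\dots,k_m$ be services with $\Delta_i=c_{k_i}-c_{k_{i-1}}>0$. Let $n_i>0$ satisfy $\sum_in_ic_{k_i}/\Delta_i\le T$. Then there is a $\mu$ for which every grouping satisfies*
$$\log M\ge\frac12\sum_i\log\frac{n_i}{4\pi e\,T\operatorname{Loss}(G)}.$$

*Proof.* Let $\lambda_i=n_i/(T\Delta_i)$, and let the $\xi_i$ be independent and uniform on $[0,1]$. Set
$$\sigma_i=\lambda_i\xi_i+\sum_{j>i}\lambda_j,\qquad a_{k_i}=\sum_{j\le i}\Delta_j\sigma_j ,$$
and set all other accuracies to zero. These are valid accuracies because $a_{k_m}\le\sum_i\lambda_ic_{k_i}\le1$.

We have $u_{k_j}(p)-u_{k_{j-1}}(p)=\Delta_j(\sigma_j-p)$. Let $p$ lie in the range of $\sigma_i$. Then this difference is always nonnegative for $j<i$ and always nonpositive for $j>i$. So only $k_{i-1}$ and $k_i$ need be considered, and
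$$R_G(p)=\Delta_i\Big(\mathbb E(\sigma_i-p)^+-\mathbb E\big(\mathbb E[\sigma_i\mid G]-p\big)^+\Big).$$
Average over $p$ in that range. With $v_i=\mathbb E\operatorname{Var}(\xi_i\mid G)$, we obtain
$$\operatorname{Loss}(G)\ge\frac{\Delta_i\lambda_iv_i}{2}=\frac{n_iv_i}{2T}.$$
The variable $\xi_i$ has differential entropy zero, and Gaussians maximize entropy at a given variance. With Jensen's inequality, this gives $\operatorname{MI}(\xi_i;G)\ge-\frac12\log(2\pi ev_i)$. Apply (B.1). ∎

For a finite set $A\subset[0,1]$, let $\lfloor v\rfloor_A$ be the largest element of $A\cup\{0\}$ that is at most $v$.

**Lemma B.5 (the game of Diamond, 1982).** *Let $d\ge0$ and $Q\ge1$ be integers.*

*(a) There are $Q$ sets of $d$ points in $[0,1]$ such that a uniformly chosen one satisfies $\mathbb E\lfloor v\rfloor_A\ge v-\rho_d-1/Q$ for every $v\in[0,1]$.*

*(b) There is a random $v\in[\rho_d,1]$ such that $\mathbb E(v-\lfloor v\rfloor_A)\ge\rho_d$ whenever $|A|\le d$.*

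*Proof.* For $d=0$, part (a) is trivial and (b) holds with $v=1$. Let $d\ge1$ and $\rho=\rho_d$. Put $F=\rho U$ on $[0,d]$, and $F=0$ on negative numbers. On $[0,d]$, the function $F$ increases strictly and continuously from $\rho$ to 1. Conditioning on the first uniform variable gives
$$F(t)=\rho+\int_{t-1}^tF,\qquad F'(t)=F(t)-F(t-1)\ \text{ a.e.}\tag{B.2}$$
For $\theta\in[0,1)$, let $A_\theta=\{F(\theta),F(\theta+1),\dots,F(\theta+d-1)\}$.

(a) Take $\theta\in\{0,1/Q,\dots,(Q-1)/Q\}$. The claim is trivial for $v<\rho$, so let $v=F(t)$. The interval $[t-1,t)$ contains $Q$ multiples $s$ of $1/Q$, one congruent to each $\theta$ modulo 1. For that $\theta$ we have $\lfloor v\rfloor_{A_\theta}\ge F(s)$. Since $F$ is monotone with values in $[0,1]$, the average of these $F(s)$ is at least
$$\int_{t-1}^tF-\frac1Q=v-\rho-\frac1Q.$$

(b) Define $\tau\in[0,d]$ by $\Pr(\tau\ge t)=F(d-t)$ for $t\ge0$. It has density $F'(d-t)$ on $(0,d)$ and an atom at $d$. Let $v=F(\tau)$.

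Raising points below $\rho$ to $\rho$, or adding points, can only increase $\lfloor v\rfloor_A$. So assume $A=F(S)$ with $S\subset[0,d]$ and $|S|=d$. Pointwise,
$$\lfloor v\rfloor_A\le F(\tau-1)+\sum_{s\in S}\big(F(s)-F(\tau-1)\big)^+\mathbf 1_{\tau\ge s},\tag{B.3}$$
with equality when $A=A_\theta$ and $0<\theta<1$.

Let $\kappa(s)$ be the expectation of the summand. It is Lipschitz on $[0,d]$, and for almost every $s$,
$$\kappa'(s)=F'(s)\Pr(s\le\tau<s+1)-\big(F(s)-F(s-1)\big)F'(d-s).$$
By (B.2), both terms equal $F'(s)F'(d-s)$. So $\kappa$ is constant, and (B.3) gives $\mathbb E\lfloor v\rfloor_A\le\mathbb E\lfloor v\rfloor_{A_\theta}$ for all $\theta\in(0,1)$. The average of the right side over $\theta$ is $\mathbb E\int_{\tau-1}^\tau F=\mathbb Ev-\rho$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Upper bound.** Fix $c$, $\mu$ and $\eta>0$. For $y\le V(c_K)$, let $b_y$ be the least budget with $V(b_y)\ge y$. Choose a strategy $s_y$ with cost at most $b_y$ and accuracy at least $y-\eta$. For larger $y$, let $s_y$ use the base.

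Draw $A$ as in Lemma B.5(a), independently of $a$. Let $G$ record which set was drawn, together with the $d$ services $(s_y)_{y\in A}$. This uses at most $QK^d$ superclasses.

Given a budget $b$, follow $s_y$ for the largest $y\in A$ with $y\le V(b)$. If there is none, use the base. Since $b_y\le b$, this strategy respects the budget. Its accuracy is at least
$$\mathbb E\lfloor V(b)\rfloor_A-\eta\ge V(b)-\rho_d-1/Q-\eta .$$
Letting $\eta\to0$ proves (i).

**Step 2: A hard market.** Form $J$ levels of paid services, each of size $B=\lfloor(K-1)/J\rfloor\ge K/(2J)$. Level $i$ has price $J^{2i}$, and leftover services have price $J^{2J}$. Independently in each level $i$, select a uniform service $X_i$ and give it accuracy $i/J$. All other accuracies are zero.

Let $p_j=J^{-2j-1}$ for $j\in[J]$. Service $X_j$ shows that $\Phi(p_j)\ge(j-1)/J$. Every service above level $j$ has $u_k(p_j)\le0$.

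**Step 3: A superclass rarely identifies more than $d$ selected services.** Fix a grouping. Let $f_j$ maximize $\mathbb E\max\{0,u_{f(G)}(p_j)\}$, and define
$$A=\big\{i/J:\ X_i\in\{f_1(G),\dots,f_J(G)\}\big\}.$$
For a fixed superclass $g$, the list $f_1(g),\dots,f_J(g)$ has at most $J^{d+1}$ subsets of size $d+1$. Each consists entirely of selected services with probability at most $B^{-(d+1)}$. A union bound over $g$ gives
$$\Pr(|A|>d)\le M(2J^2/K)^{d+1}.$$

**Step 4: Reduction to the game.** By Step 2, $\max\{0,u_{f_j(G)}(p_j)\}\le\lfloor j/J\rfloor_A$. For $v\in[\rho_d,1]$ take $j=\lfloor Jv\rfloor\ge1$, so that $\lfloor j/J\rfloor_A=\lfloor v\rfloor_A$. By Lemma B.1, even gated strategies have loss at least
$$v-2/J-\mathbb E\lfloor v\rfloor_A .$$
Draw $v$ from Lemma B.5(b), independently of $A$, and average. Since $v\ge\lfloor v\rfloor_A$ always, the loss is at least $\rho_d\Pr(|A|\le d)-2/J$. With Step 3, this proves (ii).

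**Step 5: Consequences.** The limit follows by taking $Q$ and $J$ large but fixed. Now let $\rho_d<\epsilon<\rho_{d-1}$. Part (i) gives $M_K(\epsilon)\le\lceil1/(\epsilon-\rho_d)\rceil K^d$. Apply (ii) with $d-1$ in place of $d$ and $J=\lceil4/(\rho_{d-1}-\epsilon)\rceil$. For $K>J$ it gives
$$M_K(\epsilon)\ge\frac{\rho_{d-1}-\epsilon}2\Big(\frac K{2J^2}\Big)^d.\qquad∎$$

### B.3 Proof of Theorem 4.3

**Step 1: Algorithm 1 has regret at most $\epsilon$.** The function $\operatorname{reg}_{k_i}$ is convex and nonnegative, and it vanishes at $p_i$. So it is nonincreasing on $[0,p_i]$. Setting $p_{m+1}=0$, we get
$$\operatorname{reg}_{k_i}\le\epsilon\quad\text{on }[p_{i+1},p_i].\tag{B.4}$$
The affine function $u_{k_i}-u_{k_{i-1}}$ equals $\epsilon$ at $p_i$ and is nonpositive at $p_{i-1}$. Hence $\Delta_i>0$, so the loop terminates. The zero of this function is $\sigma_i=p_i+\epsilon/\Delta_i\le p_{i-1}$. By construction,
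$$p_i<t_i\le\sigma_i\le p_{i-1}.$$
In particular $t_{i+1}\le p_i$, so $w_i\ge1$.

Suppose $t_{i+1}\le p<t_i$, so that $k_i$ is called. There are three cases.

- If $p\le p_i$, then (B.4) applies.
- If $p>p_i$ and $i\ge1$, then $p<\sigma_i$. So $k_i$ is at least as good as $k_{i-1}$, to which (B.4) applies.
- If $p>p_0$, then $i=0$ and the base is optimal.

By Lemma B.1, the loss is at most $\epsilon$ for every $\mu$.

Summation by parts gives
$$\sum_ic_{k_i}(t_i-t_{i+1})=\sum_i\Delta_it_i\le\sum_i\Delta_i\sigma_i=a_{k_m}-a_1\le1.$$
So with $T=1/\epsilon$, every code satisfies
$$\sum_i\frac{w_i}{\delta([k_{i-1},k_i])}\le T.\tag{B.5}$$

**Step 2: Splitting the price list.** Put $H=H(c,T)$ and $\lambda=2H/T$. Call a tier *rich* if $\delta(I)\log|I|\ge\lambda$. Any tier containing a rich tier is rich.

Let $e_0=1$. As long as possible, let $e_j$ be the least index for which $I_j=[e_{j-1},e_j]$ is rich. This gives $I_1,\dots,I_r$, with $r\ge0$, and a final tier $I_{r+1}=[e_r,K]$ that is not rich. Define cells $C_j=I_j\setminus\{e_j\}$ for $j\le r$, and $C_{r+1}=I_{r+1}$. The cells partition $[K]$, and no cell contains a rich tier.

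For $j\le r$ put $n_j=\max\{1,\delta(I_j)/\lambda\}$. Richness and $1\le\log|I_j|\le H$ give
$$\frac{n_j}{\delta(I_j)}\le\frac{\log|I_j|}{\lambda}\le\frac T2 .$$
The tiers $I_j$ with odd $j\le r$ are disjoint. Suppose their total weight exceeded $T$. Then some subfamily would have weight in $(T/2,T]$, and for it $\sum\log|I_j|>\lambda T/2=H$. This contradicts (4.1). So the odd tiers are feasible in (4.1), and the same holds for the even tiers. Therefore
$$\sum_{j\le r}\log(n_j|I_j|)\le2H.\tag{B.6}$$

**Step 3: Counting codes.** For $k<l$ with $c_k<c_l$, let
$$\omega(k,l)=\sum_{w\ge1}2^{-2\lambda w/\delta([k,l])}=\frac1{2^{2\lambda/\delta([k,l])}-1}\le\frac{\delta([k,l])}\lambda .$$
Put $\omega(k,l)=0$ for equal prices. By (B.5), the number $Z$ of codes satisfies
$$Z\le2^{2\lambda T}\sum_{m\ge0}\ \sum_{1=k_0<\dots<k_m}\ \prod_{i=1}^m\omega(k_{i-1},k_i).$$
We treat steps between cells and steps within cells separately.

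*Steps between cells.* Since $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$, spread is subadditive over tiers that share an endpoint. So a step from $C_i$ to $C_{i'}$ has
$$\omega\le\sum_{j=i}^{i'}\frac{\delta(I_j)}\lambda\le\prod_{j=i}^{i'}\Big(1+\frac{\delta(I_j)}\lambda\Big).$$
The $j$th factor is at most $2n_j$ for $j\le r$, and at most 2 for $j=r+1$. In one increasing sequence, each $j$ occurs for at most two such steps. Together these steps contribute at most $4\prod_{j\le r}4n_j^2$.

*Steps within a cell.* Here $[k,l]$ is not rich, so $\omega(k,l)\le1/((l-k+1)^2-1)$. For fixed $k$, the sum over $l$ is at most $3/4$. Now sum the product of the factors $\omega$ over all increasing sequences in $C_j$, including the empty one. The result is at most $1+4|C_j|\le5|I_j|$.

A sequence is determined by its intersections with the cells. Using $20x\le x^6$ for $x\ge2$, then (B.6) and $\log K\le H$, we obtain
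$$Z\le2^{4H}\cdot20K\prod_{j\le r}20n_j^2|I_j|\le2^{4H}K^6\prod_{j\le r}(n_j|I_j|)^6\le2^{22H}.$$

**Step 4: Lower bound.** Now let $T=1/(100\epsilon)$ and $M=M(c,\epsilon)$. Every $\mu$ has a grouping with $M$ superclasses and loss at most $1.4\epsilon=0.014/T$. Take optimal tiers $I_1,\dots,I_r$ in (4.1), in increasing order, with their numbers $n_j$.

Let $k_j$ be the last service of $I_j$. Then $\Delta_j/c_{k_j}\ge\delta(I_j)$. Since $4\pi e\cdot0.014<1/2$, Lemma B.4 gives
$$2\log M\ge\sum_j\log(2n_j)\ge1+\sum_j\log n_j .$$

Next apply Lemma B.3 to the sets $I_j\setminus\{1\}$ with $j$ odd. The first has $h/(h-\ell)=1\le1/\delta(I_j)$. Each later one has $h/(h-\ell)\le1/\delta(I_{j-1})$, because $I_{j-1}$ lies between it and the preceding set. The sum is at most $T$, so the lemma applies. The same holds for even $j$. Removing the base costs at most one bit, so
$$8\log M\ge\sum_j\log|I_j|-1 .$$
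Adding the two inequalities gives $10\log M\ge H(c,T)$.

**Step 5: Rescaling.** It remains to show that for $A,T\ge1$,
$$H(c,AT)\le(3A+1+A\log A)\,H(c,T).\tag{B.7}$$
Take a family of total weight at most $AT$. Fewer than $A$ tiers have weight above $T$. Each of them contributes at most $\log(AKT)\le(1+\log A)H(c,T)$. The other tiers can be packed greedily into at most $2A+1$ families of weight at most $T$, and each family contributes at most $H(c,T)$. ∎

### B.4 Proof of Corollary 4.4

Let $T=1/\epsilon$. By Theorem 4.3 and (B.7), it suffices to estimate $H$.

**Upper bound.** Consider $r$ feasible tiers. At most one contains the base, and every other tier $[k,l]$ has spread at most $\ln(c_l/c_k)$. So $\sum_j\delta(I_j)\le1+\ln R\le2\log R$. By Cauchy–Schwarz,
$$r\le\sum_j\sqrt{n_j}\le\min\{T,\sqrt{2T\log R}\}\le2n.$$
Concavity of the logarithm and Vandermonde's identity give
$$\sum_j\log(n_j|I_j|)\le r\log\frac Kr+2r\log\frac{2n}r\le2\log\Big[\binom Kr\binom{2n}r\Big]\le2\log\binom{K+2n}K.$$
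Finally, $\binom{K+2n}K\le\binom{K+n}K^2$.

**Lower bound.** For $K=2$, use $H=\log(2T)$ and $n\le2T$. For $K\ge3$, let $m=\min\{K,n\}$ and $r=\min\{n,\lfloor(K-1)/2\rfloor\}$, so that $m/4\le r\le m$.

Form $r$ tiers of $\lfloor(K-1)/r\rfloor\ge2$ paid services. The prices in tier $j$ run from $R^{(j-1)/r}$ to $R^{j/r}$, and leftover services cost $R$. Each spread is at least $\frac12\min\{1,(\log R)/r\}$. With $n_j=n/r$, the total weight is at most $2\max\{n,n^2/\log R\}\le8T$. Each $n_j|I_j|$ is at least 2 and at least $\max\{K,n\}/(2m)$. Hence
$$H(c,8T)\gtrsim m\log\frac{2e\max\{K,n\}}m\ge\log\binom{K+n}n.\qquad∎$$

### B.5 Proof of Theorem 4.5

Write $q=K-1$. We prove two upper bounds and two lower bounds.

**Step 1: $L_K(M)\le1/(n+1)$.** The function $\Phi$ decreases continuously from $\Phi(0)$ to $\mathbb Ea_1$. Choose $p_1\ge\dots\ge p_n$ whose $\Phi$-values split this range into $n+1$ equal parts. Let $G=(s^{p_1},\dots,s^{p_n})$, which takes at most $M$ values by Lemma B.2.

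At multiplier $p$, follow $s^{p_i}$ for the smallest $p_i\ge p$, or use the base if there is none. Since $\mathbb Eu_{s^{p_i}}(p)\ge\Phi(p_i)$, the expected regret is at most $1/(n+1)$.

**Step 2: If $M\ge(55N)^q$ for an integer $N\ge1$, then $L_K(M)\le1/(qN^2)$.** Use the thresholds $\tau_k$ of Lemma B.2. Set $t_{K+1}=0$. For $k=K,\dots,2$, let $t_k=t_{k+1}+w_k/(qc_k)$, where $w_k\ge0$ is the largest integer that keeps $t_k\le\tau_k$. Then
$$\sum_kw_k=q\sum_k(c_k-c_{k-1})t_k\le q(\varphi(0)-a_1)\le q.$$
So $(w_k)$ takes at most $\binom{2q}q\le4^q$ values.

Condition on $(w_k)$. Then $t_k\le\tau_k<t_k+1/(qc_k)$. Form a grid from the following points:

- the point $0$;
- the points $t_k+j/(Nqc_k)$, for $2\le k\le K$ and $0\le j\le N$;
- $Nq$ quantiles of the sum of the conditional laws of the $\tau_k$, chosen so that any open interval free of grid points has mass at most $1/N$.

The grid has at most $4Nq$ points. Let $G$ record $(w_k)$ and the choice $s^{p'}$ at each grid point $p'$. By Lemma B.2, it takes at most $4^q(5eN)^q\le(55N)^q$ values.

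At multiplier $p$, follow $s^{p'}$ for the largest grid point $p'\le p$. By Lemma B.2, the regret equals
$$\sum_k(c_k-c_{k-1})(p-\tau_k)\mathbf 1_{p'<\tau_k<p}.$$
There is a grid point in $(\tau_k,\tau_k+1/(Nqc_k)]$, and it exceeds $p$ if $\tau_k>p'$. So each term is at most $1/(Nq)$. The expected number of nonzero terms is at most $1/N$. This proves the claim.

**Step 3: $L_K(M)\ge M^{-2/q}/(69q)$.** Take $c_k=2^k$ for $k\ge2$. Apply Lemma B.4 to all services, with $n_i=1$ and $T=2q$, and use $8\pi e<69$.

For any fixed list of distinct prices, the same lemma with $T=\sum_{k\ge2}c_k/(c_k-c_{k-1})$ gives $L(c,M)=\Omega_c(M^{-2/q})$. Together with Step 2, this proves the last statement of the theorem.

**Step 4: If $x:=q/(n+1)\ge1400$, then $L_K(M)\ge1/(256(n+1))$.** Form $m=8(n+1)$ sets of $\lfloor x/8\rfloor$ services. The $i$th set has price $2^i$, and leftover services have the top price. By the maximality of $n$,
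$$M<\binom{n+1+q}{n+1}\le(2ex)^{n+1}\le(x/16)^{2(n+1)}\le\lfloor x/8\rfloor^{m/4}.$$
Lemma B.3 with $T=2m$ gives a distribution for which every grouping loses more than $1/(32m)$.

**Step 5: Combining the bounds.** First suppose $n<q$, so the claimed order is $1/(n+1)$. Step 1 gives the upper bound. Step 4 gives the lower bound if $x\ge1400$. Otherwise $q<1400(n+1)$ and $M<\binom{2q}q\le4^q$, so Step 3 gives it.

Now suppose $n\ge q$, so the claimed order is $q/n^2$. The definition of $n$ gives $n/q\le M^{1/q}\le3en/q$. Step 3 then gives the lower bound. The upper bound follows from Step 1 if $n<55q$, and from Step 2 with $N=\lfloor n/(55q)\rfloor$ otherwise. ∎
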